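# EDGE EXCHANGEABILITY FORCES PREFERENTIAL ATTACHMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network models are usually specified through local effects such as popularity, repetition and triadic closure. We determine which of these effects are compatible with edge exchangeability, for binary interactions in an infinite population. The propensity of the next edge may be an arbitrary positive function of the connected component that it creates. Apart from a trivial mixture component, only two families survive. The first is linear preferential attachment, in the form of the Hollywood model and its Gibbs-type mixtures. The second arises from the Hollywood model with $\alpha=0$ by redirecting loops to private leaves. As consequences, we identify every exponential random graph model with additive statistics that is consistent under edge sampling, and we derive power law degree distributions from symmetry and locality.

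## 1. INTRODUCTION

A statistical model for network data has to meet two demands. It should express the mechanisms believed to be at work, and it should mean the same thing at every sample size. The first demand is normally met with local effects. Exponential random graph models reward triangles, stars and other motifs, and relational event models (Butts, 2008) let the rate of an interaction depend on the history of its participants and their neighbors.

For interaction data, Crane and Dempsey (2016) met the second demand with *edge exchangeability*; see also Cai et al. (2016). Their representation theorem describes all edge exchangeable networks as mixtures, but it does not show which local effects a mixture can have. Their inferences rest on one example, the Hollywood model, whose only mechanism is preferential attachment. This leaves a basic question about the framework.

> *Which local effects can be added to the Hollywood model, or put in its place, without losing edge exchangeability?*

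For an infinite population we show that, with one explicit exception, there are none. We allow the propensity of an edge to depend in any way on the whole component that it creates, and we do not assume that degrees play any role. Edge exchangeability then forces each old endpoint to be chosen with probability proportional to its degree minus a constant $\alpha\in[0,1)$. The exception occurs at $\alpha=0$ and affects only loops and leaves. In particular, triadic closure is impossible.

Sections 2–3 define the models and Section 4 describes the examples. Section 5 states the classification, Section 6 relates it to earlier work, and Section 7 contains the proofs.

## 2. EDGE EXCHANGEABLE NETWORKS

A *network* is a finite undirected multigraph, with loops allowed and no isolated vertices, considered up to isomorphism. Its *size* is $(e(G),v(G))$, the numbers of edges and vertices. We write $i\in G$ when $i$ is a vertex of $G$, and $G\sqcup H$ for a disjoint union. The network $G+ij$ has an extra edge between $i$ and $j$, and $G+i*$ has an extra edge from $i$ to a new vertex. We write $K$ for a single edge with two endpoints, $L_r$ for one vertex with $r$ loops, and $L=L_1$.

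Let $\mathcal Y$ be a random multigraph with edges labeled by $\mathbb N$ and unlabeled vertices, and let $\mathcal Y_n$ consist of its first $n$ edges. We call $\mathcal Y$ *edge exchangeable* if its law is invariant under relabeling the edges. It has *infinite population* if $v(\mathcal Y_n)\to\infty$ almost surely (a.s.).

To avoid combinatorial factors, we orient each edge by a fair coin. The probability that $\mathcal Y_n$ equals a given oriented, edge-labeled version of $G$ is then a number $p(G)$ that depends only on $G$. We write $\{\mathcal Y_n=G\}$ for such an event. Edge exchangeable laws correspond to nonnegative solutions of $p(\emptyset)=1$ and

$$p(G)=\sum_{i,j\in G}p(G+ij)+2\sum_{i\in G}p(G+i*)+p(G\sqcup L)+p(G\sqcup K),\tag{1}$$

where the first sum is over ordered pairs.

We use the representation theorem of Crane and Dempsey (2016) in the form given by Janson (2018, Remark 4.4). After the vertices receive independent uniform labels, the edges are conditionally i.i.d. from a random symmetric probability measure $f$ on $[0,1]^2$. For vertices $i,j$ we put $f_{ij}=f(\{(i,j)\})$.

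## 3. LOCAL NETWORK MODELS

For a possible next edge $a$ of $G$, let $j(a)\in\{0,1,2\}$ be its number of new vertices, and let $C_a$ be the component of $G+a$ that contains it.

**Definition 3.1** (Local growth). *An edge exchangeable network is* local *if there are positive functions $c$ and $r$ such that*

$$\mathrm{pr}(\text{the next edge is }a\mid\mathcal Y_n=G)\ \propto\ c(n,v(G),j(a))\,r(C_a,a).\tag{2}$$

*Here $r$ is a function of the isomorphism type of a connected network with a marked edge. The constant of proportionality may depend on $G$ in any way.*

The function $r$ can involve degrees, earlier interactions between the endpoints, common neighbors, distances and centralities within the component. Locality also has a static form.

**Definition 3.2** (Gibbs form). *An edge exchangeable network has* Gibbs form *if there are positive functions $V$ and $\Phi$ such that*

$$p(G)=V(e(G),v(G))\,\Phi(G),\qquad \Phi(G\sqcup H)=\Phi(G)\Phi(H).\tag{3}$$

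**Proposition 3.3.** *An edge exchangeable network is local if and only if it has Gibbs form.*

Call a statistic $t$ *additive* if $t(G\sqcup H)=t(G)+t(H)$. Counts of connected subgraphs, degree and shared partner statistics, and the number of components are all additive. An *exponential random graph model* with additive statistics,

$$p(G)=Z_{e(G)}^{-1}\exp\Big\{\sum_k\beta_kt_k(G)\Big\},\tag{4}$$

has the form (3). It is consistent under edge sampling exactly when it satisfies (1).

## 4. THE HOLLYWOOD MODEL AND ITS RELATIVES

**4.1. Gibbs-type Hollywood models.** Write $x^{\uparrow k}=x(x+1)\cdots(x+k-1)$. Let $\alpha<1$, and let $U$ be a nonnegative solution of

$$U(n,v)=(n-\alpha v)U(n+1,v)+U(n+1,v+1),\qquad U(1,1)=1.\tag{5}$$

These data define an exchangeable Gibbs partition of $\mathbb N$ (Gnedin and Pitman, 2006). Take its blocks as vertices, and let the $n$th edge join the blocks of $2n-1$ and $2n$. Then

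$$p(G)=U(2e(G),v(G))\prod_{i\in G}(1-\alpha)^{\uparrow(\deg i-1)}.\tag{6}$$

We call this a *Gibbs-type Hollywood model of index $\alpha$*. Its endpoints arrive one at a time, and an endpoint that is not new chooses vertex $i$ with probability proportional to $\deg i-\alpha$.

The binary Hollywood model with parameter $(\alpha,\theta)$ is the case

$$U(n,v)=\frac{\prod_{i=1}^{v-1}(\theta+i\alpha)}{(\theta+1)^{\uparrow(n-1)}}.$$

We include the values $\alpha=0$, $\theta>0$. The partition into singletons gives the *infinite matching*, in which all endpoints are distinct.

**4.2. Redirected Hollywood models.** Start from the Hollywood model with parameter $(0,\theta)$. Fix the law of an exchangeable partition of $\mathbb N$ with one distinguished, possibly empty, block that contains $1$ with positive probability. Give each vertex $i$ an independent copy of this partition.

The $r$th loop at $i$ remains a loop if $r$ lies in the distinguished block. Each other block receives a new vertex, and the loops in that block become edges from $i$ to this vertex. We call the result a *redirected Hollywood model*. The case in which no loop is redirected is included.

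A *star* $D$ is a rooted connected multigraph all of whose edges meet the root. Its other vertices are its *leaves*, and $\bullet$ denotes the star with no edges. A set $S$ of vertices of $G$ is *admissible* if every vertex outside $S$ has no loop and exactly one neighbor, which lies in $S$. For $i\in S$, let $D_i$ be the star formed by the loops at $i$ and the edges from $i$ to vertices outside $S$. Let $k_i$ count the edges from $i$ to other vertices of $S$.

Let $\pi(D)$ be the probability that $e(D)$ loops turn into a given oriented, edge-labeled version of $D$. Summing over the set $S$ of original vertices gives

$$p(G)=\frac1{\theta^{\uparrow 2e(G)}}\sum_{S\text{ admissible}}\ \prod_{i\in S}\theta\,\pi(D_i)\,\Gamma(k_i+2e(D_i)).\tag{7}$$

The sum is positive and factorizes over components, so these models are local.

## 5. CHARACTERIZATION OF LOCAL MODELS

**Theorem 5.1.** *An edge exchangeable network with infinite population is local if and only if its law is one of the following:*

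*(a) a Gibbs-type Hollywood model of index $0\le\alpha<1$, other than the infinite matching;*

*(b) a mixture of one redirected Hollywood model, with positive weight, and the infinite matching.*

Thus an arbitrary function on connected multigraphs reduces to the single number $\alpha$, except for the treatment of loops when $\alpha=0$.

**Corollary 5.2** (Uniqueness of the Hollywood model).

*(i) Suppose that the population is infinite and that (3) holds with $V(n,v)=a_v/Z_n$. Then the law is a Hollywood model with $0\le\alpha<1$ and $\theta>-\alpha$, or a redirected Hollywood model.*

*(ii) The laws of the form (4) that are consistent under edge sampling are exactly the redirected Hollywood models. No assumption on the population is needed here.*

**Corollary 5.3** (Triadic closure and power law). *Let $\mathcal Y$ be local with infinite population.*

*(i) Among loopless networks in which every vertex has at least two distinct neighbors, $p(G)$ depends only on the degree sequence. For example, two disjoint triangles and a hexagon have the same value of $p$.*

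*(ii) Suppose that a.s. every vertex of $\mathcal Y$ has at least two distinct neighbors. Then case (a) holds. If $\alpha=0$, then $v(\mathcal Y_n)/\log n$ has a positive finite limit a.s. If $\alpha>0$, the same is true of $v(\mathcal Y_n)/n^\alpha$, and the proportion of vertices of degree $k$ converges a.s. to*

$$\alpha(1-\alpha)^{\uparrow(k-1)}/k!,$$

*a power law with exponent $1+\alpha\in(1,2)$.*

The assumption on the population cannot be removed from Theorem 5.1.

**Example 5.4.** Let $N$ be a random positive integer with unbounded support, and let $a_i,b_i$ be independent standard exponential variables. Put $f_{ij}\propto a_ib_j+a_jb_i$ for $i,j\le N$. The Dirichlet moment formula gives, for $G$ of size $(n,v)$,

$$p(G)=E\left[\frac{N(N-1)\cdots(N-v+1)}{2^n(N^{\uparrow n})^2}\right]\sum\prod_{i\in G}\mathrm{out}(i)!\,\mathrm{in}(i)!,$$

where the sum is over the $2^n$ ways to orient the edges. This has Gibbs form. The sum equals $730$ for a hexagon and $676$ for two triangles.

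**Remark 5.5.** Definitions 3.1 and 3.2 give positive probability to every network. We do not classify models with forbidden configurations, with finite population, or with interactions of higher arity.

## 6. DISCUSSION OF OTHER APPROACHES

**6.1. Partitions.** The closest earlier result is that of Gnedin and Pitman (2006). They show that a nontrivial exchangeable partition with product form over its blocks has weights $(1-\alpha)^{\uparrow(k-1)}$, up to normalization and the limit $\alpha=-\infty$. Kerov (2006) treated the factorization $a_v/Z_n$. Related predictive characterizations are due to Zabell (1997), Lee et al. (2013) and Bacallado et al. (2017).

A partition is a network with unary edges. Its components are described by one integer each, and the consistency equation determines their weights directly. For binary edges, components can merge and can have any shape. Section 4.2 and Example 5.4 show that new solutions then appear.

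**6.2. Edge exchangeable networks.** Bloem-Reddy and Orbanz (2017) assume attachment proportional to $\deg i-\alpha$ and identify the exchangeable cases with Gibbs partitions. Campbell et al. (2018) study probability functions that depend on degrees. In Theorem 5.1, both the role of the degrees and the linear rule are conclusions.

Richer structure has been obtained with hierarchies and latent communities (Dempsey et al., 2019; Zhang and Dempsey, 2022). The theorem shows that, in our setting, such additional structure must give up locality.

**6.3. Exponential families.** Shalizi and Rinaldo (2013) give a criterion for an exponential family to be consistent under sampling at all parameter values, and apply it to vertex sampling. Corollary 5.2 concerns edge sampling and individual laws, so it also excludes consistency at isolated parameter values.

**6.4. Sources of the method.** We represent $\Phi$ by the moments of a random array, in the spirit of Lovász and Szegedy (2006). The array has a gamma distributed scale that is independent of its shape, as in the theorem of Lukacs (1955). The classical cumulant count for degenerate $U$-statistics (Janson, 1997) then shows that a coefficient $d$ in the consistency equation is the rank of a kernel. Positivity and the infinite population force $d<1$. This last step is modeled on Gindikin's restriction on the shape parameter of Wishart laws (Faraut and Korányi, 1994).

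## 7. PROOF OF MAIN THEOREMS

### 7.1. Proof of Proposition 3.3

Under (3), the ratio $p(G+a)/p(G)$ is a ratio of values of $V$ times $\Phi(C_a)/\Phi(C_a-a)$, where isolated vertices are discarded. This has the form (2).

Conversely, assume (2). Comparing $a$ with a new isolated loop gives

$$p(G+a)=p(G\sqcup L)\,c'(e(G),v(G),j(a))\,r'(C_a,a),\qquad c'(\cdot,\cdot,1)=1.$$

Fix $n\ge2$. We can pass from $n$ disjoint loops to any network $G$ with $n$ edges by replacing the loops, one at a time, with the edges of $G$. Each replacement multiplies $p$ by a value of $r'$ and by a further factor. This factor is $1$ if the number of vertices is unchanged, a number $c_+(n,u)$ if it rises from $u$ to $u+1$, and a number $c_-(n,u)$ if it falls from $u+1$ to $u$.

For $n\le u\le2n-2$, take $H$ of size $(n-2,u-2)$. In $H\sqcup L\sqcup L$, replace the two loops by a loop with a pendant edge. Comparing the two possible orders shows that $c_+(n,u)c_-(n,u)$ is a constant $\gamma$, independent of $n$ and $u$.

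For each connected network, fix an ordering of its edges whose initial segments are connected. Build $G$ by inserting the first edge of every component, and then the remaining edges. The number of vertices rises from $n$ to $n+s$ and then falls to $v(G)$, where $s$ counts the components whose first edge is not a loop. The product of the factors $c_\pm$ is therefore $\gamma^s$ times a function of $(n,v(G))$. Both $\gamma^s$ and the product of the factors $r'$ are multiplicative over components, which proves (3). ∎

### 7.2. The consistency equation

From now on we assume (3). We may *rescale* $\Phi(G)$ by $c_1^{e(G)}c_2^{v(G)}$ with $c_1,c_2>0$, adjusting $V$. Put $\lambda=\Phi(L)$, $\kappa=\Phi(K)$, and

$$A(G)=\sum_{i,j\in G}\frac{\Phi(G+ij)}{\Phi(G)},\qquad B(G)=2\sum_{i\in G}\frac{\Phi(G+i*)}{\Phi(G)},\qquad b(G,H)=\sum_{i\in G,\,j\in H}\frac{\Phi(G\sqcup H+ij)}{\Phi(G)\Phi(H)}.$$

Then $B$ is additive, $b$ is additive in each argument, and $A(G\sqcup H)=A(G)+A(H)+2b(G,H)$. With $y(n,v)=V(n+1,v+1)/V(n+1,v)$, equation (1) for $G$ of size $(n,v)$ reads

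$$A(G)+y(n,v)\{B(G)+\lambda+\kappa\,y(n,v+1)\}=\frac{V(n,v)}{V(n+1,v)}.\tag{8}$$

We use the following fact about a function $F$ of networks that is polynomial in the multiplicities of the components.

(P) *If, for some $C$, the value $F(C\sqcup H)$ depends only on the size of $H$, then $F$ is a polynomial in the size.*

Indeed, if $G$ and $G'$ have equal size, the polynomial $H\mapsto F(G\sqcup H)-F(G'\sqcup H)$ vanishes on a translated orthant, and hence identically. Extend $F$ to integer combinations of networks. It is then invariant under adding a combination of size zero, so $F(G)=F((2n-v)L+(v-n)K)$.

**Lemma 7.1.** *Either $A$ and $B$ are polynomials in the size, or the following statements hold for some $\tau\ge0$, $\delta\neq0$, $y_0\in\mathbb R$ and quadratic polynomial $R$. There are networks $C,C'$ of equal size such that $B(C)-B(C')=2\delta$ and*

$$b(H,C)-b(H,C')=-\delta\tau\,v(H)\quad\text{for all }H.\tag{9}$$

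*For all $G$, with $y=y_0+\tau v(G)$,*

$$A(G)+y\{B(G)+\lambda+\kappa(y+\tau)\}=R(e(G)).\tag{10}$$

*Finally, $y(n,v)=y_0+\tau v$ and $V(n,v)/V(n+1,v)=R(n)$ whenever $v$ and $2n-v$ are large.*

*Proof.* If $B$ depends only on the size, then so does $A$ by (8), and (P) applies. Otherwise choose $C,C'$ of equal size with $B(C)-B(C')=2\delta\ne0$. Subtract the equations (8) for $C\sqcup H$ and $C'\sqcup H$. This shows that the additive function $b(H,C)-b(H,C')$ depends only on the size of $H$. It therefore equals $-\delta\,\ell(e(H),v(H))$ for a linear form $\ell(n,v)=\sigma n+\tau v$.

The same subtraction gives $y=y_0+\ell$ at the sizes of all networks $C\sqcup H$. Since $y>0$, we have $\ell\ge0$ at every size. Hence $\sigma\ge0$ and $\sigma+2\tau\ge0$.

By (8) and (P), the function $A+(y_0+\ell)\{B+\lambda+\kappa(y_0+\ell+\tau)\}$ is a polynomial $R(n,v)$ in the size. Its quadratic part $R_2$ takes the value $b(G,G)+\ell B(G)+\kappa\ell^2>0$ at the size of any nonempty $G$. Comparing two expressions for $V(n,v+1)/V(n+1,v)$ gives the polynomial identity

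$$\{R(n,v+1)-R(n,v)\}\{y_0+\ell(n,v)\}=-\sigma R(n,v).$$

In particular $\ell\,\partial_vR_2=-\sigma R_2$.

Suppose that $\sigma>0$. The degree $k$ of $R_2$ in $v$ is then $1$ or $2$, and the leading coefficients give $\sigma=-k\tau$. Thus $\sigma+2\tau\le0$, so $\ell(1,2)=0$ and $R_2(1,2)=0$, a contradiction. Hence $\sigma=0$, and $R$ does not depend on $v$. ∎

### 7.3. A random array

Two finite signed measures on $[0,\infty)^k$ coincide if they have the same moments and both integrate $\exp(\varepsilon\sum\sqrt{t_i})$ for some $\varepsilon>0$. To see this, replace each coordinate by its square root with a random sign and use analyticity of the Laplace transform. We refer to this fact as *determinacy*.

Let $\mathbb G$ be the disjoint union of countably many copies of every connected network. Given $G$, a *block* is a finite union of components of $G\sqcup\mathbb G$. For a finite multiset $I$ of pairs of vertices, write $\xi^I=\prod_{ij\in I}\xi_{ij}$. For vertex sets $S,S'$, write $\xi(S,S')=\sum_{i\in S,j\in S'}\xi_{ij}$.

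**Lemma 7.2.** *There is a law $P_G$ for a symmetric nonnegative array $\xi$ on the vertices of $G\sqcup\mathbb G$ such that $E_G\xi^I=\Phi(H+I)/\Phi(H)$ for every block $H$ containing the vertices of $I$. This law is invariant under automorphisms, the subarrays on disjoint blocks are independent, and for $I$ on the vertices of $G$,*

$$\Phi(G+I)\,P_{G+I}=\Phi(G)\,\xi^IP_G.\tag{11}$$

*Proof.* Define a linear functional on polynomials by $\Lambda(\xi^I)=\Phi(H+I)/\Phi(H)$. It is well defined and multiplicative over disjoint blocks. If $H$ has size $(n,v)$, then

$$E[f^I\mid\mathcal Y_n=H]=\frac{V(n+|I|,v)}{V(n,v)}\,\Lambda(\xi^I).\tag{12}$$

So $\Lambda(F)\ge0$ for every homogeneous polynomial $F$ that is nonnegative on the orthant.

For inhomogeneous $F$ of degree $k$, apply this to $t_N^kF(\xi/t_N)$, where $t_N$ averages $\xi_{aa}/\Lambda(\xi_{aa})$ over $N$ further copies of $L$. Multiplicativity gives $\Lambda(t_N^j)\to1$ for every $j$, so again $\Lambda(F)\ge0$. By Haviland (1936), a linear functional that is nonnegative on all polynomials nonnegative on a closed set is integration against a measure on that set. This gives a law on each block.

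In both cases of Lemma 7.1 we have $A(H)=O(e(H)^2)$. In the second case, use $A(H)\le A(H\sqcup H_0)$ and (8), for a fixed large $H_0$. Hence $\Lambda(\xi(H,H)^k)\le c_H^k(2k)!$, and determinacy applies. It gives consistency of these laws and all the stated properties. ∎

We omit the subscript $G$ when the blocks are clear. For a network $D$, take disjoint copies $D_1,D_2,\dots$ in $\mathbb G$ and put

$$g_D(i)=\lim_{N\to\infty}\frac1N\sum_{a=1}^N\xi(i,D_a),\qquad g_D(S)=\sum_{i\in S}g_D(i).$$

By exchangeability, the limit exists a.s. and in every $L^q$ with $q<\infty$. It does not depend on the chosen copies, and it is additive in $D$.

By the *variables of a block* we mean its entries and the values $g_D(i)$ at its vertices. Variables of disjoint blocks are independent, since the limits can be computed from disjoint families of copies. Exchangeability also gives

$$E[F\,\xi(i,D)]=E[F\,g_D(i)]\tag{13}$$

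whenever $D$ is a block, $i\notin D$, and $F\in L^2$ depends on the variables of a block disjoint from $D$.

### 7.4. Two types of solution

We say that $\Phi$ has *type I* if $A$ and $B$ are polynomials in the size. It has *type II* if, after rescaling,

$$A(G)+B(G)+\lambda+\kappa=R(e(G))\quad\text{for all }G,\tag{14}$$

with $R$ a quadratic polynomial. In type II, put $Z_n=\prod_{k<n}R(k)$. Then $\Phi(G)/Z_{e(G)}$ solves (1), so it is itself an edge exchangeable law.

**Lemma 7.3.** *If $\Phi$ does not have type I, then it has type II, and $Z_nV(n,v)$ is constant when $v$ and $2n-v$ are large.*

*Proof.* It suffices to show that $\tau=0$ in Lemma 7.1, and then to rescale by $y_0^{v(G)}$.

An expression containing $\Delta$ will mean its value at $C$ minus its value at $C'$. The symbol $\Delta'$ denotes a second, disjoint such difference. Put $v_0=v(C)$ and

$$M_0=\sum_{i\in\Delta,\,j\in\Delta'}\frac{\Phi(\Delta\sqcup\Delta'+i*+\,j*)}{\Phi(\Delta)\Phi(\Delta')},\qquad M_1=E[\xi(L,\Delta)\xi(L,\Delta')],$$

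$$M_2=E[\xi(L,\Delta)\xi(\Delta,\Delta')],\qquad M_3=\sum_{i,k\in\Delta,\,j\in\Delta'}\frac{\Phi(\Delta\sqcup\Delta'+ij+k*)}{\Phi(\Delta)\Phi(\Delta')}.$$

In $M_0$ the two added edges share the new vertex.

We take three weighted sums, each time weighting an enlarged network by its value of $\Phi$ divided by that of the network it came from. First sum (9) over the networks obtained by joining $L$ to $\Delta$ with one edge. Their total weight is $-\delta\tau$. Next sum (9) over the networks obtained by adding a pendant edge to $\Delta$. Their total weight is $\delta$. The results are

$$M_1+M_2=\delta^2\tau^2(v_0+1),\qquad M_0+M_3=-\delta^2\tau(v_0+1).$$

Polarizing (10) shows that $2b(H,L)+\tau B(H)$ depends only on the size of $H$. Sum this over the networks obtained by joining $\Delta$ to $\Delta'$, whose total weight is $0$ by (9). This gives $4M_2+4\tau M_3=0$. The three equations imply $M_1=-\tau M_0$.

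By (13), $M_1=E[(g_C(L)-g_{C'}(L))^2]\ge\delta^2\tau^2$. It remains to show that $M_0\ge0$. Condition $\mathcal Y_n$ to consist of $N$ copies $C_a$ of $C$ and $N$ copies $C'_a$ of $C'$. The conditional mean of

$$\sum_{k\notin\mathcal Y_n}\Big\{\sum_{a=1}^N\Big(\sum_{i\in C_a}f_{ki}-\sum_{i\in C_a'}f_{ki}\Big)\Big\}^2$$

is a positive ratio of values of $V$ times $N^2M_0+O(N)$. Thus $M_0\ge0$, and so $\tau=0$. ∎

The next lemma transfers null events from a network to larger ones. Let $\mathbb G_\xi$ be obtained from $G\sqcup\mathbb G$ by adding an edge $ij$ whenever $\xi_{ij}>0$.

**Lemma 7.4.** *Let $\mathcal N$ be a $P_H$-null event. In type I, suppose that it is a scale invariant set of nonzero arrays on the vertices of $H$. In type II, suppose only that it depends on the variables of $H$. Then $P_G$-a.s., the event $\mathcal N$ occurs for no copy of $H$ in $\mathbb G_\xi$.*

*Proof.* By (11) and countability, it suffices to show that $P_{H'}(\mathcal N)=0$ for every network $H'$ containing $H$.

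*Type I.* Let $T$ be the sum of the entries on a network $H''$. Since $A$ depends only on the size, $E[\xi^IT^j]=w_IE[T^{|I|+j}]$, with $w_I$ independent of $j$. By (12), the same relation with the same $w_I$ holds for $f$ given $\mathcal Y_n=H''$. By determinacy, both arrays have conditional moments $w_IT^{|I|}$ given $T$. Conditionally on $T>0$, the two normalized arrays therefore have the same law.

Apply this first with $H''=H$: the event $\mathcal N$ is null for $f$ given $\mathcal Y_{e(H)}=H$. It remains null given the smaller event $\mathcal Y_{e(H')}=H'$, which has positive probability. Now apply it with $H''=H'$.

*Type II.* Use the law $\Phi/Z$ and put $k=e(H')-e(H)$. Condition on $\mathcal Y_n=H\sqcup H_0$, where $H_0$ is a large block of $\mathbb G$. Let $\Theta$ be the probability, given $f$ and the first $n$ edges, that the next $k$ edges produce $H'\sqcup H_0$. Considering two successive batches of $k$ edges gives $E\Theta^2=cZ_n/Z_{n+2k}$, with $c$ independent of $H_0$.

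Let $F$ be a polynomial in the entries on $H\sqcup\mathbb G$. Apply the Cauchy–Schwarz inequality to $F(R(n)f)$ and $R(n)^k\Theta$, and let $H_0$ increase to $\mathbb G$. Since $R(n)^jZ_n/Z_{n+j}\to1$, we obtain

$$(E_{H'}F)^2\le c'\,E_HF^2,$$

with $c'$ independent of $F$. Hence $E_{H'}F=E_H[hF]$ for some $h\in L^2(P_H)$. By determinacy, $P_{H'}=hP_H$ on the entries indexed by $H\sqcup\mathbb G$. ∎

### 7.5. The role of the infinite population

In both types, $b$ is a symmetric bilinear form in the sizes. Write $b(G,G)=q_{11}n^2+2q_{12}nv+q_{22}v^2$. In type II we have $q_{11}>0$ and $q_{12}=q_{22}=0$.

**Lemma 7.5.** *In type I, if the population is infinite, then $q_{11}>0$ and $q_{12}\le0$.*

*Proof.* Write $A(n,v)$ and $B(n,v)$ for the two polynomials. Let $W(n,v)$ be the sum of $\Phi$ over oriented edge-labeled networks of size $(n,v)$. For $n\ge v$ put

$$Z_v(n)=\prod_{k=v}^{n-1}A(k,v),\qquad w_v(n)=W(n,v)/Z_v(n).$$

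*Step 1: $w_v$ is unbounded for infinitely many $v$.* Let $T_n$ be the sum of $f_{ij}$ over $i,j\in\mathcal Y_n$. By (12),

$$E[T_n^j;\,v(\mathcal Y_n)=v]=w_v(n)Z_v(n+j)V(n+j,v)=\frac{w_v(n)}{w_v(v)}E[T_v^{n-v+j};\,v(\mathcal Y_v)=v].$$

Measures on $[0,1]$ are determined by their moments, so for $\varepsilon>0$,

$$E[T_n^{-n};\,T_n\ge\varepsilon,\ v(\mathcal Y_n)=v]\le\varepsilon^{-v}w_v(n)/w_v(v).\tag{15}$$

Fix $v_0$. The union of $v_0$ copies of $L_2$ has positive probability. So for some $\varepsilon>0$, with positive probability there is a set $S$ of $v_0$ points with $f_{ii}\ge\varepsilon$ for all $i\in S$. Condition on such an $f$, and write $S_{st}=S\cup\{s,t\}$.

If $(s,t)$ is an atom of $f$, the samples with vertex set $S_{st}$ contribute $1-o(1)$ to the conditional version of the left side of (15). If $f$ has infinitely many atoms, there are infinitely many such sets.

Otherwise, because the population is infinite, $f$ has a nonzero nonatomic part $f^c$. Consider the samples with one edge $(s,t)$ from $f^c$, and with all other edges inside $S_{st}$ and covering $S$. They contribute at least $(1-o(1))\,n\,f^c([0,1]^2)$.

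In either case, Fatou's lemma shows that the left side of (15), summed over $v_0\le v\le v_0+2$, tends to infinity.

*Step 2: if the conclusion fails, then $w_v$ is bounded for all large $v$.* We have

$$W(n+1,v)=A(n,v)W(n,v)+\{B(n,v-1)+\lambda\}W(n,v-1)+\kappa W(n,v-2).$$

Therefore, for fixed $v$ and with terms $u\le0$ omitted,

$$w_v(n+1)-w_v(n)=O\Big(\frac n{A(n,v)}\Big)\sum_{u=v-2}^{v-1}w_u(n)\frac{Z_u(n)}{Z_v(n)}.\tag{16}$$

If $q_{11}>0$ and $q_{12}>0$, then $Z_u(n)/Z_v(n)=O(n^{-2q_{12}/q_{11}})$ for $u<v$. Induction on $v$ in (16) shows that every $w_v$ is bounded.

Since $b>0$, the only other possibility is that $q_{11}=0$ and either $q_{12}>0$ or $q_{12}=0<q_{22}$. Now $A(k,v)$ is affine in $k$, and

$$A(k,v)-A(k,u)=(v-u)\{2q_{12}k+q_{22}(v+u)+\mathrm{const}\}.$$

For each large $v$, it follows that $A(k,u)/A(k,v)\le1-4/k$ for all $u<v$ and all large $k$. So $Z_u(n)/Z_v(n)=O(n^{-4})$.

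Unrolling the recursion for $W$ gives $O(n^v)$ terms, each $O(n^vZ_v(n))$, so $w_v$ grows at most polynomially. By (16), if $w_{v-1}$ and $w_{v-2}$ are $O(n^a)$ for an integer $a\ge0$, then $w_v=O(n^{\max(a-1,0)})$. Hence $w_v$ is bounded for all large $v$, which contradicts Step 1. ∎

In Sections 7.6–7.8, $\Phi$ has type II, or has type I with infinite population. We rescale so that $q_{11}=4$, and put

$$\alpha=-q_{12}/2\ge0,\qquad m_G=2e(G)-\alpha v(G).$$

### 7.6. Gamma variables

Define $X_S=\sum_Dc_Dg_D(S)$. In type I, the nonzero coefficients are $c_{L_2}=1/2$ and $c_L=-1/2$. In type II, the only nonzero coefficient is $c_L=1/2$. In both cases $EX_G=m_G$ for every block $G$, and $\sum_Dc_Dm_D=1$.

**Lemma 7.6.** *We have $\alpha<1$, and the following hold for every nonempty block $G$.*

*(a) For every network $D$, $b(G,D)=m_Gm_D$ and $g_D(G)=m_DX_G$. In type II, the second identity also holds with a single vertex in place of $G$.*

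*(b) $X_G$ has the $\mathrm{Gamma}(m_G)$ law and is independent of $(\xi_{ij}/X_G^2)_{i,j\in G}$.*

*(c) If $a$ is the vertex of a block $L$, then $E[X_L/\xi_{aa};\,\xi_{aa}>0]<\infty$.*

*Proof. Step 1: $g_D(G)$ depends only on the size of $D$.* For disjoint blocks, (11) gives

$$E\big[\xi(G_1,G_2)\{\xi(G_1,G_3)+\xi(G_2,G_3)\}\big]=b(G_1,G_2)\,b(G_{12},G_3),\tag{17}$$

where $G_{12}$ is any network obtained by joining $G_1$ to $G_2$ with one edge. The three cyclic versions of (17) can be solved for

$$E[\xi(G_1,G_2)\xi(G_1,G_3)]=E[g_{G_2}(G_1)g_{G_3}(G_1)].$$

This quantity therefore depends only on the three sizes, and in type II only on the three edge counts. Expanding a square shows that $g_D(G)=g_{D'}(G)$ a.s. whenever $D,D'$ have equal size or, in type II, equal edge count.

In type II, Lemma 7.4 extends this equality to every finite subnetwork of $\mathbb G_\xi$. If a vertex $i$ is adjacent in $\mathbb G_\xi$ to a block not containing it, apply the equality to that block with and without a pendant edge to $i$. This gives $g_D(i)=g_{D'}(i)$. If there is no such block, both sides are zero.

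In both types, adding an edge to $D$ without adding a vertex increases $g_D(G)$ by $2X_G$. Thus $X_G=\lim_rg_{L_r}(G)/(2r)\ge0$. Taking $G=K$ gives $\alpha\le1$.

*Step 2: the gamma law.* Let $D,D'$ be disjoint blocks, and let $F$ be a polynomial in the variables of another block containing $G$. By (11), (13) and Step 1,

$$E\big[F\xi(D,D')\{\xi(G,D)+\xi(G,D')\}\big]=b(D,D')\,E\big[F\{g_D(G)+g_{D'}(G)+2X_G\}\big].$$

Multiplying by $c_Dc_{D'}$ and summing gives

$$\sum_Dc_DE[F\,\xi(G,D)(X_D-m_D)]=E[FX_G].\tag{18}$$

In type II, this also holds with a single vertex in place of $G$.

For disjoint blocks $G,D_1,\dots,D_k$, (11) gives

$$E\Big[\prod_l\xi(G,D_l)\Big\{X_G+\sum_l(X_{D_l}-m_{D_l})\Big\}\Big]=(m_G+2k)\,E\prod_l\xi(G,D_l).$$

Multiply by $\prod_lc_{D_l}$, sum, and use (13) and (18). The result is $EX_G^{k+1}=(m_G+k)EX_G^k$. So $X_G$ has the $\mathrm{Gamma}(m_G)$ law whenever $m_G>0$.

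Applying this to $G+I$ shows that $E[\xi^I\mid X_G]$ is a constant times $X_G^{2|I|}$. The constant is $E\xi^I/m_G^{\uparrow2|I|}$, which grows at most exponentially in $|I|$. These constants therefore determine the conditional law of $\xi/X_G^2$. This proves (b) when $m_G>0$, and in particular for $G=L$.

*Step 3: the form $b$ has rank one.* Let $a$ be the vertex of a block $L$, and let $j$ be the vertex of a block $L_r$. The network $L\sqcup L_r+aj$ also arises by adding the loop $aa$ to $L_r+j*$. Applying (11) to both descriptions, and then (13), gives

$$E[g_{L_r}(a)/\xi_{aa};\,\xi_{aa}>0]\le\frac{\Phi(L_r+j*)}{\lambda\Phi(L_r)}<\infty.$$

This proves (c).

Put $\zeta=g_L(a)-(2-\alpha)X_L$. Under every $P_{L_r}$, its mean is $q_{22}-\alpha^2$. By (11) and determinacy, $E[\zeta\mid\xi_{aa}]=q_{22}-\alpha^2$. Hence

$$|q_{22}-\alpha^2|\;E[1/\xi_{aa};\,\xi_{aa}>0]\le E[|\zeta|/\xi_{aa};\,\xi_{aa}>0]<\infty.$$

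By (b), the expectation on the left is $E[X_L^{-2}]\,E[X_L^2/\xi_{aa};\,\xi_{aa}>0]$. It is infinite because $m_L=2-\alpha\le2$. Therefore $q_{22}=\alpha^2$ and $b(G,D)=m_Gm_D$.

Since $b(K,K)>0$, we get $\alpha<1$, so (b) holds for all $G$. Finally, the solution of (17) is now

$$E[g_{G_2}(G_1)g_{G_3}(G_1)]=m_{G_1}(m_{G_1}+1)m_{G_2}m_{G_3}.$$

Thus $g_D(G)/m_D$ does not depend on $D$, which proves (a). ∎

From now on we put $x_i=g_L(i)/(2-\alpha)\ge0$ and $X_S=\sum_{i\in S}x_i$. On blocks this agrees with the previous definition.

### 7.7. The rank is one

**Lemma 7.7.** *For disjoint blocks $G$ and $H$, we have $\xi(G,H)=X_GX_H$ a.s.*

*Proof.* Let $G_N$ be the union of copies $C_1,\dots,C_N$ of a nonempty network $C$. Put

$$\rho_{ab}=X_{C_a}X_{C_b}-\xi(C_a,C_b),\qquad t_r=E[\rho_{12}\rho_{23}\cdots\rho_{r1}],\quad r\ge2.$$

We compute the moments of $X^2-T$ in two ways, where $X=\sum_ix_i$ and $T=\sum_{i,j}\xi_{ij}$.

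*Step 1: exact moments.* In type I, the sums run over the vertices of $G_N$. We write $\langle\cdot\rangle$ for expectation and put $\vartheta=0$.

In type II, the sums are formal and also run over new vertices. A product of sums is expanded over tuples of indices, counted up to renaming the new vertices. A monomial $M=\xi^I\prod_ix_i^{r_i}$ receives the value

$$\langle M\rangle=\frac{\Phi(G_N+I+r)}{\Phi(G_N)\,(2\lambda)^{|r|}}.$$

Here $|r|=\sum r_i$, and "$+\,r$" joins each $i$ to $r_i$ separate additional copies of $L$. There is one exception: a new vertex that occurs only through a single factor $x_*$ contributes the factor $\vartheta:=\langle x_*^2\rangle$. When no new vertex occurs, $\langle M\rangle=EM$ by (13).

We claim that in type II,

$$\langle MX\rangle=(m_{G_N}+2|I|+|r|+\vartheta)\langle M\rangle.$$

A vertex not yet present contributes $\vartheta$, and each exceptional vertex contributes $1$. Now discard the exceptional vertices. The sum of $x$ over all vertices of $G_N+I+r$ has mean $m_{G_N}+2|I|+4|r|$. By the single vertex version of (18), each of the $|r|$ added looped vertices has mean $3$. Subtracting these proves the claim.

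Put $m=Nm_C+\vartheta$. By Lemma 7.6(a), there are constants $d,h$, independent of $C$ and $N$, such that

$$\langle T\rangle=m(m+1)-dm-h_N.$$

In type I, the left side is $A(G_N)$ and $h_N=hv(G_N)$. In type II, it is $R(e(G_N))$ and $h_N=h$. Each factor $T$ adds an edge and increases $m$ by $2$. Hence in both types

$$\langle T^jX^k\rangle=m^{\uparrow(2j+k)}u_j,\qquad u_j=\prod_{i=0}^{j-1}(1-\varepsilon_i),\qquad\varepsilon_i=\frac{d(m+2i)+h_N}{(m+2i)(m+2i+1)}.$$

With $\nabla u_j=u_j-u_{j+1}$, it follows that $\langle(X^2-T)^k\rangle=m^{\uparrow2k}\,\nabla^ku_0$.

Let $N\to\infty$ and put $\eta=\lim h_N/m$. For fixed $i$ and $r\ge1$,

$$m^r\,\nabla^{r-1}\varepsilon_i\to\gamma_r:=2^{r-1}(r-1)!\,(d+r\eta).$$

Since $\nabla u_j=\varepsilon_ju_j$, Leibniz's rule and induction show that $a_k=\lim m^k\nabla^ku_j$ exists, does not depend on $j$, and satisfies

$$a_{k+1}=\sum_{l=0}^k\binom kl\gamma_{l+1}a_{k-l}.$$

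This is the recursion that links moments to cumulants. So the limits of $\langle(X^2-T)^k\rangle/N^k$ have cumulants $m_C^r\gamma_r$.

*Step 2: counting terms.* Expand $(X^2-T)^k=\{\sum_{i,j}(x_ix_j-\xi_{ij})\}^k$. Partition the $2k$ index positions into classes according to the copy $C_a$, or the new vertex, in which they fall. Sum the indices within each copy. A pattern that uses $c$ copies occurs $(1+o(1))N^c$ times, and its value factorizes over its connected parts.

Suppose that a copy contains exactly one position. By (13) and Lemma 7.6(a), the pattern has value zero if the other position in the same factor lies in another copy, or at a new vertex that also occurs elsewhere. So in a nonzero pattern, each copy either contains at least two positions, or shares one factor with a new vertex used nowhere else.

It follows that $c\le k$. When $c=k$, every connected part with $r\ge2$ factors is a cycle through $r$ copies. There are $2^{r-1}(r-1)!$ ways to form such a cycle from $r$ given factors. The $r$th limiting cumulant is therefore $2^{r-1}(r-1)!\,t_r$. Comparison with Step 1 gives

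$$t_r=m_C^r(d+r\eta),\qquad r\ge2.\tag{19}$$

*Step 3: $d$ is a nonnegative integer.* Take $C=L$. The array on the copies of $L$ is exchangeable and independent on disjoint index sets. By the Aldous–Hoover theorem (Kallenberg, 2005, Chapter 7), it can be written as

$$\xi_{ab}=\varphi(U_a,U_b,U_{\{a,b\}}),\qquad\xi_{aa}=\psi(U_a),$$

with i.i.d. uniform variables $U$. By the law of large numbers, $x_a=x(U_a)$ for some function $x$.

Let $\omega_j$ be the nonzero eigenvalues of the symmetric, square integrable kernel $E[\rho_{12}\mid U_1,U_2]$. Then $t_r=\sum_j\omega_j^r$ for $r\ge3$. By (19),

$$\sum_j\frac{\omega_j^3}{1-\omega_js}=m_L^3\left\{\frac{d+2\eta}{1-m_Ls}+\frac\eta{(1-m_Ls)^2}\right\}.$$

The left side is meromorphic in $s$ with simple poles. Thus $\eta=0$, every $\omega_j$ equals $m_L$, and their number is $d$. In type I this gives $h=0$, so $\eta=0$ for every $C$ in both types. We can now write

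$$E[\xi_{12}\mid U_1,U_2]=x(U_1)x(U_2)-z(U_1)\cdot z(U_2),\tag{20}$$

where $z$ takes values in $\mathbb R^d$. The eigenfunction equation shows that $z(U_1)$ has all moments.

*Step 4: $d=0$.* The right side of (20) is nonnegative a.s. By continuity, it is nonnegative at every pair of points in the support of $(x,z)$. Taking the two points equal gives $|z|\le x$ a.s.

Apply (19) with $C=L_r$. By (11), this tilts each $U_a$ by $\psi^{r-1}$. The nonnegative definite $d\times d$ matrix $E[\psi^{r-1}zz^\top]/E\psi^{r-1}$ thus has $j$th power of trace $d(2r-\alpha)^j$ for all $j\ge3$. It must be $2r-\alpha$ times the identity. Since $x$ has mean $2r-\alpha$ under the same tilt,

$$E[\psi^{r-1}|z|^2]=d\,E[\psi^{r-1}x],\qquad r\ge1.\tag{21}$$

By determinacy, $E[|z|^2\mid\psi]=d\,E[x\mid\psi]$. Hence

$$d\,E[x/\psi;\,\psi>0]=E[|z|^2/\psi;\,\psi>0]\le E[x^2/\psi;\,\psi>0]=(1-\alpha)E[x/\psi;\,\psi>0].$$

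The last equality uses Lemma 7.6(b) and $E[1/x]=1/(1-\alpha)$. The expectation on the right is positive, and it is finite by Lemma 7.6(c). So $d\le1-\alpha$.

If $d=1$, then $\alpha=0$ and $|z|=x$ on $\{\psi>0\}$. Then (21) with $r=2$ says that the first two moments of the $\mathrm{Gamma}(4)$ law are equal, which is false. Therefore $d=0$.

Now (19) gives $E\rho_{12}^2=0$ for every $C$, which proves the lemma for isomorphic blocks. Apply this to $C=G$, $C=H$ and $C=G\sqcup H$, with second copies $G'$ and $H'$. We obtain

$$X_GX_{H'}-\xi(G,H')=-\{X_HX_{G'}-\xi(H,G')\}.$$

The two sides are independent and have mean zero, so both vanish. ∎

### 7.8. Hubs and leaves

Call a vertex $i$ a *hub* if $x_i>0$.

**Lemma 7.8.** *Almost surely, $\xi_{ij}=x_ix_j$ for all distinct hubs $i,j$. Every other vertex of $\mathbb G_\xi$ has no loop and exactly one neighbor, which is a hub.*

*Proof.* Let $G_1,G_2$ be disjoint nonempty blocks, and let $a,b$ be the vertices of two further copies of $L$. By Lemmas 7.6 and 7.7, $\xi_{ab}=x_ax_b>0$ and

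$$\xi(G_1,a)>0,\qquad\xi(G_1,G_2)\,\xi_{ab}=\xi(G_1,a)\,\xi(G_2,b).$$

By Lemma 7.4, the displayed relations hold for all disjoint finite nonempty subnetworks $G_1,G_2$ of $\mathbb G_\xi$ that avoid $a$ and $b$. Taking $G_2$ to be a third copy of $L$ shows that $\xi(G_1,a)/x_a$ does not depend on $a$. Averaging over $a$ identifies it as $X_{G_1}$. So for all such subnetworks,

$$X_{G_1}>0,\qquad\xi(G_1,G_2)=X_{G_1}X_{G_2}.\tag{22}$$

A hub is adjacent to infinitely many copies of $L$. For distinct hubs $i,j$, choose such neighbors $a$ and $b$, with all four vertices distinct. Apply (22) to the vertex sets $\{a\}$ or $\{a,i\}$, and $\{b\}$ or $\{b,j\}$. Subtraction gives $\xi_{ij}=x_ix_j$.

Now let $x_j=0$. By the inequality in (22), $j$ has no loop and all its neighbors are hubs. Suppose that it has distinct neighbors $i$ and $k$. Take a further copy $b$ of $L$, and apply (22) to the edges $ij$ and $kb$. This gives $\xi_{jk}=0$, so $jk$ is an edge of $G\sqcup\mathbb G$.

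By (11), the event $\xi_{jk}=0$ then has positive probability under $P_H$ for some network $H$ containing the edges $ij$, $jk$ and $kb$. But deleting $jk$ from $H$ isolates no vertex, so (11) gives $\xi_{jk}>0$ a.s. under $P_H$. This is a contradiction. ∎

For a star $D$, put $m_D=2e(D)-\alpha v(D)$, so that $m_\bullet=-\alpha$.

**Lemma 7.9.** *There are constants $\theta_D\ge0$, indexed by stars, such that*

$$\Phi(G)=\sum_{S\text{ admissible}}\ \prod_{i\in S}\theta_{D_i}\Gamma(k_i+m_{D_i}).\tag{23}$$

*Proof.* Let $\nu_{G,S}$ be $\Phi(G)$ times the $P_G$-distribution of $(x_i)_{i\in S}$, restricted to the event that $S$ is the set of hubs in $G$. By Lemma 7.8, it vanishes unless $S$ is admissible.

For a star $D$, let $D^+$ be obtained by joining its root to a copy of $L$. Define a measure on $(0,\infty)$ by

$$\nu_D(dx)=\frac{\Phi(D^+)}{\lambda(2-\alpha)x}\,P_{D^+}(x_{\rm root}\in dx,\ \text{the root is the only hub in }D).$$

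Form $G^+$ by joining each $i\in S$ to its own copy of $L$. By (11) and Lemma 7.8, this multiplies $\nu_{G,S}$ by $\prod_{i\in S}\lambda(2-\alpha)x_i$. The network $G^+$ also arises from $\bigsqcup_iD_i^+$ by adding the edges between different vertices of $S$, which tilts by $\prod_ix_i^{k_i}$. Independence of blocks gives

$$\nu_{G,S}=\bigotimes_{i\in S}x^{k_i}\nu_{D_i}.\tag{24}$$

In particular, $\nu_L$ is $\lambda$ times the $\mathrm{Gamma}(2-\alpha)$ law.

Suppose that $\nu_D\ne0$. Apply (24) to $D^+\sqcup L$, with $S$ consisting of the root and the two added looped vertices. A vertex of $D^+$ is a hub exactly when its entry with the separate copy of $L$ is positive. The set of hubs is thus a scale invariant function of the array. By Lemma 7.6(b), the total $X$ remains gamma with shape $m_D+6-2\alpha$ when we condition on that set.

By (24), this total is a sum of three independent variables, with laws proportional to $x\nu_D$, $\mathrm{Gamma}(3-\alpha)$ and $\mathrm{Gamma}(2-\alpha)$. Dividing Laplace transforms gives

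$$\nu_D(dx)=\theta_Dx^{m_D-1}e^{-x}\,dx.$$

Taking total masses in (24) and summing over $S$ proves (23). ∎

Let $\theta^0_D$ be the sum of $\theta_{D'}$ over the ways to add an oriented edge at the root of $D$ without adding a vertex. Let $\theta_D^1=2\theta_{D'}$, where $D'$ is $D$ with one new leaf.

**Lemma 7.10.** *We have $\theta_\bullet>0$. In type I, $\theta^0_D=\theta_D$ and $\theta^1_D=0$ for every star $D$. In type II, $\theta^0_D+\theta_D^1=\theta_D$.*

*Proof.* Take $y\in\{0,1\}$ in type I, and $y=1$ in type II. Put $u_i=k_i+m_{D_i}$, so that $\sum_{i\in S}u_i=m_G$, and put

$$\varepsilon_D(u)=(\theta_D^0-\theta_D)\Gamma(u+2)+y\,\theta_D^1\,\Gamma(u+2-\alpha).$$

An added edge preserves admissibility only if it joins two hubs, joins a hub to a new hub, or enlarges one of the stars. So (23) gives

$$A(G)+yB(G)-m_G(m_G+1)-2y\theta_\bullet\Gamma(1-\alpha)m_G=\frac1{\Phi(G)}\sum_S\sum_{i\in S}\varepsilon_{D_i}(u_i)\prod_{j\in S\setminus\{i\}}\theta_{D_j}\Gamma(u_j).\tag{25}$$

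By Lemma 7.6(a), and by (14) in type II, the left side is $O(e(G))$ when $v(G)$ is fixed.

Let $G$ be a triangle with every edge repeated $t$ times, and with $D$ attached by its root at one corner. Every admissible set contains the three corners.

If $D=\bullet$, then $\Phi(G)=\{\theta_\bullet\Gamma(u)\}^3$ with $u=2t-\alpha$. So $\theta_\bullet>0$, and (25) gives $\varepsilon_\bullet(u)/\Gamma(u)=O(u)$ as $t\to\infty$. Since $2-\alpha>1$, this forces $\varepsilon_\bullet\equiv0$.

For general $D$, use induction on the number of leaves. Making some leaves into hubs gives them the star $\bullet$. It also leaves at the corner a star with fewer leaves, and decreases $u_i$ there. Hence the only term that can survive on the right of (25) is

$$\varepsilon_D(u)\{\theta_\bullet\Gamma(2t-\alpha)\}^2/\Phi(G),\qquad u=2t+m_D,$$

and $\Phi(G)=O(\Gamma(u)\Gamma(2t-\alpha)^2)$. Again $\varepsilon_D(u)/\Gamma(u)=O(u)$, so $\varepsilon_D\equiv0$. The claims follow, since $\alpha=0$ in type II. ∎

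### 7.9. Proof of Theorem 5.1

The laws in (a) have Gibbs form by (6). They give positive probability to every network because, with positive probability, the partition has both an infinite block and infinitely many blocks. The laws in (b) have Gibbs form by (7), since mixing with the infinite matching only adds a term to $V(n,2n)$. Proposition 3.3 shows that all these laws are local.

Conversely, let $\mathcal Y$ be local with infinite population. By Proposition 3.3, it has Gibbs form.

Suppose that $\Phi$ has type I. Every star with a leaf is obtained from a smaller star by adding a new leaf and then adding edges without new vertices. Lemma 7.10 gives $\theta_D=0$ for such stars, and then $\theta_D=\theta_\bullet$ for all others. By (23),

$$\Phi(G)=\prod_{i\in G}\theta_\bullet\,\Gamma(\deg i-\alpha).$$

So $p$ has the form (6) for some positive numbers $U(2n,v)$. Define $U$ at odd levels by (5). Equation (1) then says that (5) holds at the even levels too, and that $U(1,1)=1$. This is case (a).

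Suppose next that $\Phi$ has type II. Put $\theta=\theta_\bullet$ and $\pi(D)=\theta_D/\theta$. By Lemma 7.10, the numbers $\pi(D)$ are the consistent probabilities of an edge exchangeable rooted star. Such a star is a partition with a distinguished block, as in Section 4.2, and $\pi(L)>0$ because $\Phi(L)>0$. Comparing (23) with (7) shows that $\Phi/Z$ is a redirected Hollywood model. This conclusion uses no assumption on the population.

It remains to identify $V$ when $\Phi$ does not have type I. By Lemma 7.3, $p=c\,\Phi/Z$ for some $c>0$ on all networks for which $v$ and $2e-v$ are large. Both quantities are nondecreasing as edges are added, and both tend to infinity under the redirected model. So the law of $\mathcal Y$, restricted to the event that both tend to infinity, is $c$ times that model.

On the complementary event, $2n-v(\mathcal Y_n)$ is bounded, because the population is infinite. Then only finitely many edges are loops or meet another edge. By exchangeability, a.s. none does, and $\mathcal Y$ is the infinite matching. This is case (b). ∎

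### 7.10. Proof of Corollary 5.2

(i) In type I, the preceding proof gives (6) with $U(2n,v)=a'_v/Z'_n$. Put $y_v=a'_{v+1}/a'_v$ and $m=2n-\alpha v$. Then (1) becomes

$$Z'_{n+1}/Z'_n=m(m+1)+y_v(2m+1-\alpha)+y_vy_{v+1},\qquad 1\le v\le2n.$$

The coefficient of $n$ on the right is $4(y_v-\alpha v)+2$, and it cannot depend on $v$. So $y_v=\theta+\alpha v$ for some $\theta>-\alpha$, which gives the Hollywood model.

Otherwise, the preceding proof shows that $V(n,v)$ is constant in $v$ for $v<2n$. The factorization of $V$ extends this to $v=2n$, so the infinite matching has weight zero.

(ii) For a law of the form (4), equation (1) reads $A+B+\lambda+\kappa=Z_{n+1}/Z_n$. By (P), $\Phi$ has type II, so $\Phi/Z$ is a redirected Hollywood model by Section 7.9. Conversely, the logarithm of the sum in (7) is an additive statistic. ∎

### 7.11. Proof of Corollary 5.3

For the networks in (i), the only admissible set is the whole vertex set, and all its stars are $\bullet$. So both (6) and (7) depend only on the degrees.

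The hypothesis in (ii) excludes redirected loops and the infinite matching. By Gnedin and Pitman (2006, Theorem 12), a Gibbs partition of index $\alpha\in[0,1)$ is a mixture of the two trivial partitions and of partitions whose number of blocks is asymptotic to $s\log n$ if $\alpha=0$, or to $sn^\alpha$ if $\alpha>0$, with $0<s<\infty$. Both trivial partitions have weight zero here, which gives the growth rates.

By Pitman (2006, Lemma 3.11), in an exchangeable partition with asymptotically $sn^\alpha$ blocks, $0<\alpha<1$, the proportion of blocks of size $k$ converges a.s. to $\alpha(1-\alpha)^{\uparrow(k-1)}/k!$. The block sizes are the degrees, which completes the proof. ∎
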